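\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rank}{\operatorname{rank}}

\title[Linear Rates and Partial Smoothness]{Linear Rates for Stochastic Proximal and Projection Estimators Force Partial Smoothness}
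\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the barycentric estimators of proximal points and metric projections converge at the linear rate $O(\delta)$ rather than the worst-case rate $\sqrt\delta$. Our main result is an inverse theorem for arbitrary weakly convex functions with full-dimensional domain. If the error is $O(\delta)$ near a point, then the function is partly smooth along a $C^2$ manifold through the proximal point, and strict complementarity holds. Conversely, these two properties imply an integrated form of the linear rate, and for semialgebraic functions they are equivalent to it. For decomposable functions, the linear rate holds exactly where strict complementarity does. For semialgebraic functions it holds off a closed set of codimension at least one, with an explicit leading term, and the mean error over a ball is $O(\delta\log(1/\delta))$, which is sharp.
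\end{abstract}

\maketitle

\section{Introduction}

Most splitting methods for nonsmooth optimization are built from proximal mappings and metric projections. For a $\rho$-weakly convex function $f\colon\R^n\to\R\cup\{+\infty\}$ and $0<\lambda<1/\rho$, computing $\prox_{\lambda f}(x)$ means minimizing $f+\frac1{2\lambda}\|\cdot-x\|^2$. When $f$ is known only through its values, the minimization can be replaced by an average at a temperature $\delta>0$:
\begin{equation}\label{eq:m}
m_\delta(x):=\frac{\E_{Y\sim\mathcal N(x,\delta\lambda I)}\big[Y e^{-f(Y)/\delta}\big]}{\E_{Y\sim\mathcal N(x,\delta\lambda I)}\big[e^{-f(Y)/\delta}\big]}.
\end{equation}
For the indicator of a closed convex set $C$ and $\lambda=1$, this gives the approximation $p_\delta(x)=\E[Y\mid Y\in C]$ of $\proj_C(x)$.

These estimators were proposed as zeroth-order proximal operators in \cite{OHF} and studied through Laplace's method in \cite{TFHO}. Two rates are known. Morales, P\'erez-Aros and Vilches \cite{MPV} proved that
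\[
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le\sqrt{n\delta/\mu},\qquad \mu=1/\lambda-\rho .
\]
For convex $f$, see also Darbon and Langlois \cite{DL}; the best constant was found in \cite{CPV}. The paper \cite{MPV} also obtains the rate $O(\delta)$ for functions with Lipschitz Hessian and for sets with $C^{2,1}$ boundary. Related estimates under local smoothness appear in \cite{ZHCOS}.

The gap between the two rates matters, because Monte Carlo evaluation of \eqref{eq:m} degrades quickly as $\delta$ decreases \cite{NLMV}. The results above do not say at which points a nonsmooth function enjoys the faster rate, or which property of $f$ is responsible for it. That property is not the smoothness of the proximal mapping: in Example~\ref{ex:jump}, $\prox_{\lambda f}$ is linear near $x$ and the error is still of order $\sqrt\delta$.

\subsection*{Our contributions: what the linear rate requires and where it holds}
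We show that the linear rate is governed by partial smoothness, the notion introduced by Lewis \cite{Lewis} to describe active sets.

\noindent\textbf{(i) Weakly convex case: an inverse theorem.}
Suppose that the error is $O(\delta)$ uniformly near $\bar x$, even along a single sequence $\delta_j\downarrow0$. We prove that there is a $C^2$ manifold through $\bar p=\prox_{\lambda f}(\bar x)$ along which $f$ is $C^2$ and $\partial f$ is continuous and parallel to the normal space. Moreover,
\[
(\bar x-\bar p)/\lambda\in\ri\partial f(\bar p).
\]
No manifold, smoothness or definability is assumed.

\noindent\textbf{(ii) Converse statements and the exact constant.}
Partial smoothness and strict complementarity imply, after integration along segments, the expansion
\begin{equation}\label{eq:exp}
m_\delta(x)=\prox_{\lambda f}(x)+\lambda\delta\,\nabla\log\Theta(x)+o(\delta).
\end{equation}
Here $\Theta$ is the square root of the pseudodeterminant of $D\prox_{\lambda f}$ times the volume of a polar of the subdifferential. For semialgebraic $f$, the integrated rate characterizes the two properties. For decomposable $f$, a class that includes polyhedral functions and the indicator of the semidefinite cone, the error is $O(\delta)$ near $\bar x$ if and only if strict complementarity holds.

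\noindent\textbf{(iii) Semialgebraic case: generic and mean rates.}
For semialgebraic $f$, the expansion \eqref{eq:exp} holds locally uniformly off a closed set of dimension less than $n$. The mean error over a ball is $O(\delta\log(1/\delta))$, and
\[
\frac{m_\delta-\prox_{\lambda f}}{\delta\log(1/\delta)}\longrightarrow\frac\lambda2\,\nabla\big(\rank D\prox_{\lambda f}\big)\quad\text{in distributions.}
\]

The direct statements use a known two-scale picture, with Gaussian fluctuations of size $\sqrt\delta$ along the active constraints and fluctuations of size $\delta$ across them; compare Bochkina and Green \cite{BG}. Genericity of partial smoothness for semialgebraic convex programs is due to Bolte, Daniilidis and Lewis \cite{BDL}. The order $\delta\log(1/\delta)$ is known for the \emph{values} of vanishing viscosity approximations \cite{CD}, whereas (iii) concerns their gradients.

The closest relatives of (i) that we know infer smoothness of a boundary from differentiability of the exact projection \cite{FP}, or relate partial smoothness to a given identifiable manifold \cite{DrL}. Here the manifold must be constructed, and the rate controls only the product $\Theta$. We separate its two factors by analytic continuation. This step is only logarithmically stable, but the modulus it yields satisfies Dini's condition, which is enough for $C^2$ regularity in the Monge--Amp\`ere equation.

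Section~\ref{sec:prelim} fixes notation and states the results we quote. Section~\ref{sec:inverse} proves the inverse theorem and its integrated converse. Section~\ref{sec:direct} treats decomposable and semialgebraic functions. Four lemmas are proved in Appendix~\ref{app}.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\B$ for the closed unit ball, $\Pi_N$ for the orthogonal projection onto a subspace $N$, and $\vol_q$ for $q$-dimensional volume, with $\vol_0$ the unit mass. For a convex set $A$, we denote its relative interior by $\ri A$, its support function by $\sigma_A$, and its polar by $A^\circ=\{\sigma_A\le1\}$. Sets converge in the Painlev\'e--Kuratowski sense. Polarity is continuous on closed convex sets containing $0$. For uniformly bounded sets, convergence is measured by the Hausdorff distance $d_H$. The letter $c$ denotes positive constants, and $\lesssim$ means inequality up to a constant factor.

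\emph{Throughout, $f$ is proper, lower semicontinuous and $\rho$-weakly convex, $\dom f$ has nonempty interior, and $0<\lambda<1/\rho$.} Weak convexity means that $f+\frac\rho2\|\cdot\|^2$ is convex, and $\partial f$ is the Fr\'echet subdifferential. Set
\[
\eps:=\lambda\delta,\qquad a:=1-\lambda\rho,\qquad h:=\lambda f+\tfrac12\|\cdot\|^2,\qquad P:=\prox_{\lambda f}.
\]
Then $h$ is $a$-strongly convex and $P=\nabla h^*$ is $1/a$-Lipschitz. The derivative $DP$ exists a.e.\ and is symmetric positive semidefinite. The \emph{fibre} through $x$ is the closed convex set
\[
F(x):=P^{-1}(P(x))=\partial h(P(x))=P(x)+\lambda\,\partial f(P(x)).
\]

Let $G_x(y):=h(y)+h^*(x)-\langle x,y\rangle$. Strong convexity and the identity $G_x(P(x'))+G_{x'}(P(x))=\langle x-x',P(x)-P(x')\rangle$ give
\begin{equation}\label{eq:G}
G_x(y)\ge\tfrac a2\|y-P(x)\|^2,\qquad G_x(P(x'))\le\tfrac1a\|x-x'\|^2 .
\end{equation}
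Since $\nabla_xG_x(y)=P(x)-y$, the error of the estimator is a gradient:
\begin{equation}\label{eq:grad}
m_\delta-P=\eps\,\nabla\log Z_\eps,\qquad Z_\eps(x):=\int_{\R^n}e^{-G_x(y)/\eps}\,dy .
\end{equation}
Put $\nu(x,t):=\vol_n\{G_x\le t\}$. This is nondecreasing in $t$, and $\nu(x,t)/t^n$ is nonincreasing by convexity. Hence
\begin{equation}\label{eq:layer}
Z_\eps(x)=\int_0^\infty\nu(x,\eps t)e^{-t}\,dt,\qquad e^{-1}\le\frac{Z_\eps(x)}{\nu(x,\eps)}\le 1+n! .
\end{equation}
The function $h$ is bounded on some ball. Contracting that ball toward $P(x)$ shows that $\{G_x\le t\}$ contains a ball of radius $c\min\{t,1\}$ when $x$ ranges over a bounded set. For such $x$,
\begin{equation}\label{eq:nu}
\min\{t,1\}^n\lesssim\nu(x,t)\lesssim t^{n/2}.
\end{equation}

\begin{definition}
Following \cite{Lewis}, $f$ is \emph{partly smooth} along a $C^2$ submanifold $\M\subset\dom f$ if
\begin{enumerate}[label=(\alph*)]
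\item $f|_\M$ is of class $C^2$;
\item for each $p\in\M$, the affine hull of $\partial f(p)$ is a translate of the normal space to $\M$ at $p$;
\item $\partial f|_\M$ is continuous.
\end{enumerate}
(Subdifferential regularity, also required in \cite{Lewis}, is automatic here.) We call $\bar x$ \emph{nondegenerate} if $f$ is partly smooth along some $\M\ni P(\bar x)$ and \emph{strict complementarity} holds, that is, $\bar x\in\ri F(\bar x)$.
\end{definition}

We quote two theorems. The first is due to Caffarelli \cite{Caf} for H\"older data and to Wang for Dini data; see \cite{JW}.

\begin{theorem}\label{thm:MA}
Let $u$ be a strongly convex $C^{1,1}$ function on an open ball of $\R^k$. Suppose that $\det\nabla^2u$ agrees a.e.\ with a function whose modulus of continuity $\omega$ satisfies $\int_0^1\omega(t)\,dt/t<\infty$. Then $u$ is of class $C^2$.
\end{theorem}

\begin{theorem}[\cite{CLR}]\label{thm:CLR}
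The volume of the members of a semialgebraic family of compact sets is, as a function of the parameter, definable in the o-minimal structure $\R_{\mathrm{an},\exp}$.
\end{theorem}

Below, \emph{definable} refers to this structure. See \cite{DM} for cell decomposition, the monotonicity theorem and uniform finiteness.

\section{An Inverse Theorem for Nonsmooth Functions}\label{sec:inverse}

We consider the linear rate together with a weaker, integrated form of it.

\begin{definition}
The \emph{linear rate} holds at $\bar x$ if there are an open ball $U$ centered at $\bar x$, a sequence $\delta_j\downarrow0$ and $L\ge0$ such that $\|m_{\delta_j}-P\|\le L\delta_j$ on $U$. The \emph{integrated linear rate} holds at $\bar x$ if instead
\begin{equation}\label{eq:int}
\Big|\int_0^1\big\langle(m_{\delta_j}-P)(x+t(x'-x)),\,x'-x\big\rangle\,dt\Big|\le\delta_j\,\omega(\|x-x'\|)
\end{equation}
for all $x,x'\in U$ and all $j$, where $\omega$ is finite, nondecreasing and $\omega(0+)=0$.
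\end{definition}

The linear rate is the case $\omega(t)=Lt$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $\bar x\in\R^n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the linear rate holds at $\bar x$, then $\bar x$ is nondegenerate.
\item Let $\bar x$ be nondegenerate, $k=\dim\M$ and $q=n-k$. Then $P$ is $C^1$ of rank $k$ near $\bar x$, and, uniformly near $\bar x$,
\[
\eps^{k/2-n}Z_\eps\to(2\pi)^{k/2}q!\,\Theta,\qquad
\Theta(x):=\sqrt{J(x)}\;\vol_q\big((F(x)-x)^\circ\big).
\]
Here $J(x)$ is the product of the nonzero eigenvalues of $DP(x)$, and the polar is taken in the span of $F(x)-x$. The function $\Theta$ is positive and continuous, and the integrated linear rate holds at $\bar x$.
\item If $f$ is semialgebraic, then the integrated linear rate holds at $\bar x$ if and only if $\bar x$ is nondegenerate.
\end{enumerate}
\end{theorem}

\begin{proof}
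Partial smoothness of $f$ is equivalent to that of $h$. Replacing $h$ by $h(P(\bar x)+\cdot)-\langle\bar x,\cdot\rangle$ only translates the variables of $G$ and $Z_\eps$. We may therefore assume $\bar x=P(\bar x)=0$.

\smallskip
\noindent\textbf{Step 1: Laplace's method in a chart.}
Consider an orthogonal splitting $\R^n=\R^k\times\R^q$, an open ball $O\subset\R^k$ centered at $0$, and $\chi\colon O\to\R^q$ with $\chi(0)=0$. Put
\begin{gather*}
y_w:=(w,\chi(w)),\qquad \phi(w):=h(y_w),\qquad\phi_s:=\phi-\langle s,\chi\rangle,\\
F_w:=\{s\in\R^q:(t,s)\in\partial h(y_w)\text{ for some }t\},\qquad K_w:=F_w^\circ .
\end{gather*}
We call these data a \emph{chart} if $\chi$ and $\phi$ are $C^{1,1}$ and there is $r>0$ with $2r\B\subset F_w$ for all $w\in O$. Assume a chart is given.

If $(t,s)\in\partial h(y_w)$, then $w$ minimizes $\phi_s-\langle t,\cdot\rangle$, so $t=\nabla\phi_s(w)$. Thus
\begin{equation}\label{eq:X}
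\partial h(y_w)=\{X(w,s):s\in F_w\},\qquad X(w,s):=(\nabla\phi_s(w),s).
\end{equation}
In particular $F_w$ is closed and convex, and the affine hull of $\partial h(y_w)$ is a translate of the normal space to the graph of $\chi$. Let $R_w(v):=h(w,\chi(w)+v)-\phi(w)$. For $s\in F_w$ and $x=X(w,s)$,
\begin{equation}\label{eq:split}
\begin{aligned}
G_x(w',\chi(w')+v)={}&\phi_s(w')-\phi_s(w)-\langle\nabla\phi_s(w),w'-w\rangle\\
&+R_{w'}(v)-\langle s,v\rangle .
\end{aligned}
\end{equation}
Take $v=0$ and use \eqref{eq:G}. At every $w$ where $\phi$ and $\chi$ are twice differentiable, we get
\begin{equation}\label{eq:pos}
\nabla^2\phi_s(w)\succeq aI\qquad\text{for all }s\in F_w .
\end{equation}
At such points we write $Q(w,s):=\det\nabla^2\phi_s(w)$.

The projection of $\dom h$ onto $\R^k$ contains $O$, so each slice $\{w\}\times\R^q$, $w\in O$, meets the interior of $\dom h$. By \cite[Theorems 23.9 and 23.2]{Roc}, $\partial R_w(0)=F_w$, and $R_w(\eps v)/\eps\downarrow\sigma_{F_w}(v)$ for a.e.\ $v$ as $\eps\downarrow0$. Hence, for $\|s\|\le r$,
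\[
V_\eps(w,s):=\int_{\R^q}e^{\langle s,v\rangle-R_w(\eps v)/\eps}\,dv
\]
increases to
\begin{equation}\label{eq:V}
V(w,s):=\int_{\R^q}e^{\langle s,v\rangle-\sigma_{F_w}(v)}\,dv=q!\int_{K_w}\frac{dv}{(1-\langle s,v\rangle)^{q+1}} .
\end{equation}
The last equality follows by polar coordinates. The integrand of $V_\eps$ is at most $e^{-r\|v\|}$, and each slice meets the boundary of $\dom h$ in a null set. So $V$ is bounded, and $V_\eps$ is positive and continuous.

For $x=X(w,s)$ with $\|s\|\le r$, rescale \eqref{eq:split} by $\sqrt\eps$ in $w'-w$ and by $\eps$ in $v$. This gives
\begin{equation}\label{eq:lap}
\eps^{k/2-n}Z_\eps(x)=\int_{w+\sqrt\eps z\in O}e^{-\gamma_\eps(z)}\,V_\eps(w+\sqrt\eps z,s)\,dz+o(1),
\end{equation}
where $\gamma_\eps(z):=G_x(y_{w+\sqrt\eps z})/\eps\ge\frac a2\|z\|^2$. The error comes from $w'\notin O$. By \eqref{eq:G}, it is exponentially small, locally uniformly in $(w,s)$.

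Suppose that $\phi$ and $\chi$ are twice differentiable at $w$ and that $w$ is a Lebesgue point of $V(\cdot,s)$. Then $\gamma_\eps(z)\to\frac12\langle\nabla^2\phi_s(w)z,z\rangle$. Insert the bounds $V_\tau\le V_\eps\le V$, valid for $\eps\le\tau$, into \eqref{eq:lap}. Letting $\eps\downarrow0$ and then $\tau\downarrow0$, we obtain
\begin{equation}\label{eq:lim}
\lim_{\eps\downarrow0}\eps^{k/2-n}Z_\eps(X(w,s))=(2\pi)^{k/2}\,\frac{V(w,s)}{\sqrt{Q(w,s)}} .
\end{equation}

\smallskip
\noindent\textbf{Step 2: Proof of (ii).}
Write $\M$ locally as the graph of a $C^2$ map $\chi$ with $D\chi(0)=0$. Then $\phi\in C^2$, \eqref{eq:X} holds, $w\mapsto F_w$ is continuous, and $0$ is interior to $F_0$. After shrinking $O$ we therefore have a chart.

By \eqref{eq:pos}, $X$ is a $C^1$ diffeomorphism near $0$. Since $P(X(w,s))=y_w$, the map $P$ is $C^1$ of rank $k$, and all points near $0$ are nondegenerate. The sets $K_w$ vary continuously, so $V$ is continuous by \eqref{eq:V}. By Dini's theorem on monotone convergence, $V_\eps\to V$ locally uniformly. Hence \eqref{eq:lim} holds locally uniformly, with a positive continuous limit.

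At the origin, $DP=\operatorname{diag}(\nabla^2\phi(0)^{-1},0)$, $F(0)=\{0\}\times F_0$ and $V(0,0)=q!\vol_q(K_0)$. So the limit there is $(2\pi)^{k/2}q!\,\Theta(0)$. Recentering gives the same formula at nearby points. Finally, uniform convergence makes the functions $\log Z_{\eps_j}$ equicontinuous on a closed ball for any $\eps_j\downarrow0$. By \eqref{eq:grad}, this is \eqref{eq:int}.

\smallskip
It remains to prove that $0$ is nondegenerate when \eqref{eq:int} holds and either $\omega(t)=Lt$ or $f$ is semialgebraic.

\smallskip
\noindent\textbf{Step 3: The fibres foliate $U$.}
Put $\eps_j=\lambda\delta_j$. By \eqref{eq:grad} and \eqref{eq:int}, the functions $\log Z_{\eps_j}$ have the common modulus of continuity $\omega/\lambda$ on $U$. In particular their oscillations are uniformly bounded.

Let $k$ be the essential supremum of $\rank DP$ on $U$, and $q=n-k$. By Lemma~\ref{lem:fibre}, every $x\in U$ is the center of a $q$-dimensional disc in $F(x)$. Apply both parts of Lemma~\ref{lem:size} at one point of rank $k$, and use the oscillation bound. It follows that $\eps_j^{k/2-n}Z_{\eps_j}$ is bounded above and away from zero on $U$, uniformly in $j$. By Arzel\`a--Ascoli, along a subsequence,
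\begin{equation}\label{eq:Z0}
\eps_j^{k/2-n}Z_{\eps_j}\to Z_0\ \text{ on }U,\qquad 1\lesssim Z_0\lesssim1,
\end{equation}
and $|Z_0(x)-Z_0(x')|\lesssim\omega(\|x-x'\|)$.

By \eqref{eq:Z0} and Lemma~\ref{lem:size}(b), no fibre contains a disc of dimension greater than $q$ centered in $U$. As $\ri F(x)$ is dense in $F(x)$, we conclude that
\[
\dim F(x)=q\quad\text{and}\quad x\in\ri F(x)\qquad\text{for all }x\in U .
\]
This proves strict complementarity. If $k=0$, we are done with $\M=\{0\}$, so assume $k\ge1$.

Let $N(x)$ be the span of $F(x)-x$. The set $F(x)\cap U$ is open and closed in the convex set $(x+N(x))\cap U$, so the two coincide. If $x_i\to x$ in $U$, continuity of $P$ then shows that every cluster point of $N(x_i)$ is contained in $N(x)$. The dimensions agree, so $N$ is continuous.

On a smaller ball, Lemma~\ref{lem:size}(b) now applies with a fixed radius. With \eqref{eq:Z0}, it bounds $\det(DP(x)|_{N(x)^\perp})$ from below. Since $DP(x)$ vanishes on $N(x)$ and $DP\preceq I/a$,
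\begin{equation}\label{eq:ell}
DP(x)\succeq c\,\Pi_{N(x)^\perp}\qquad\text{for a.e.\ }x\text{ near }0 .
\end{equation}

\smallskip
\noindent\textbf{Step 4: Construction of a chart.}
Choose coordinates with $N(0)=\{0\}\times\R^q$. For $x$ near $0$, the space $N(x)^\perp$ is the graph of a linear map $A(x)\colon\R^k\to\R^q$ of norm at most $1$. By \eqref{eq:ell} and mollification, $t\mapsto h^*(t,0)$ is strongly convex near $0$. Its gradient vanishes at $0$, so it has a Lipschitz inverse $w\mapsto t(w)$ on a small ball $O$. Put $x_w:=(t(w),0)$ and define $\chi$ by
\[
P(x_w)=(w,\chi(w))=y_w .
\]

By Step 3, there is $r_0>0$ with $x_w+u\in\partial h(y_w)$ for all $w\in O$ and $u\in N(x_w)\cap r_0\B$. So the sets $F_w$ contain a common ball $2r\B$. For such $u$ we also have $0\le G_{x_w+u}(y)=G_{x_w}(y)-\langle u,y-y_w\rangle$. With \eqref{eq:G}, this gives
\[
r_0\|\Pi_{N(x_w)}(y_{w'}-y_w)\|\le G_{x_w}(y_{w'})\lesssim\|w'-w\|^2 .
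\]
Consequently,
\begin{align*}
\|\chi(w')-\chi(w)-A(x_w)(w'-w)\|&\lesssim\|w'-w\|^2,\\
0\le\phi(w')-\phi(w)-\langle t(w),w'-w\rangle&\lesssim\|w'-w\|^2 .
\end{align*}
Thus $\phi$ and the components of $\chi$ are both semiconvex and semiconcave, hence $C^{1,1}$. We have a chart. Shrink $O$ and $r$ so that $X(O\times r\B)\subset U$.

\smallskip
\noindent\textbf{Step 5: The chart is $C^2$.}
Apply \eqref{eq:lim} for a countable dense set of $s$, and use continuity in $s$. We obtain a set $E\subset O$ of full measure such that
\begin{equation}\label{eq:id}
Z_0(X(w,s))=(2\pi)^{k/2}\,\frac{V(w,s)}{\sqrt{Q(w,s)}}\qquad(w\in E,\ \|s\|\le r).
\end{equation}
The map $X$ is Lipschitz. So the left side has, in $w$, a modulus of continuity $\eta(t)=L_1\omega(L_1t)$ that does not depend on $s$.

Let $q\ge1$. Taking $s=0$ in \eqref{eq:id} and using \eqref{eq:pos} gives $\vol_q(K_w)\ge c$ on $E$. Also $K_w\subset\frac1{2r}\B$ and $K_w^\circ=F_w$. By \eqref{eq:pos} and \eqref{eq:V}, Lemma~\ref{lem:stab} applies to the pairs $(K_w,\,s\mapsto\nabla^2\phi_s(w))$. It yields
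\begin{equation}\label{eq:dH}
d_H(K_w,K_{w'})\lesssim\log^{-3/2}\Big(e+\frac1{\eta(\|w-w'\|)}\Big)\qquad(w,w'\in E).
\end{equation}
By \eqref{eq:V} and convexity, $|V(w,s)-V(w',s)|\lesssim d_H(K_w,K_{w'})$. If $q=0$, then simply $V=1$.

In both cases $Q(\cdot,s)=(2\pi)^kV^2/(Z_0\circ X)^2$ agrees on $E$ with a continuous function. If $\omega(t)=Lt$, its modulus is $\lesssim\log^{-3/2}(e+1/t)$, which satisfies Dini's condition. If $f$ is semialgebraic, so are $\phi$, $\chi$ and this continuous function, which is then locally H\"older by the \L ojasiewicz inequality.

By \eqref{eq:pos}, $\phi_s$ is strongly convex for $\|s\|\le r$. Theorem~\ref{thm:MA} therefore gives $\phi_s\in C^2(O)$. Taking for $s$ the origin and multiples of the coordinate vectors, we get $\phi,\chi\in C^2(O)$.

\smallskip
\noindent\textbf{Step 6: The subdifferential is continuous.}
By \eqref{eq:X}, it only remains to prove that $w\mapsto F_w$ is continuous, and we may assume $q\ge1$. By \eqref{eq:dH}, the restriction of $K_w$ to $E$ extends to a continuous family $\widetilde K_w$, $w\in O$, of convex bodies of positive volume. The polars $\widetilde F_w:=\widetilde K_w^\circ$ vary continuously, and $\widetilde F_w\subset F_w$ because $\partial h$ has closed graph. By continuity, \eqref{eq:id} extends to
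\begin{equation}\label{eq:all}
Z_0(X(w,0))=(2\pi)^{k/2}\,\frac{q!\vol_q(\widetilde K_w)}{\sqrt{Q(w,0)}}\qquad\text{for all }w\in O .
\end{equation}

Suppose that $s^*\in F_w\setminus\widetilde F_w$ for some $w$. Since $G_{X(w,s^*)}\ge0$, \eqref{eq:split} gives $R_{w'}(v)\ge\langle s^*,v\rangle-L_2\|w'-w\|^2$ for a constant $L_2$. Also $R_{w'}\ge\sigma_{\widetilde F_{w'}}$, and $\sigma_{\widetilde F_{w'}}(v)$ is lower semicontinuous in $w'$. By Fatou's lemma, for every $z$,
\[
\limsup_{\eps\downarrow0}V_\eps(w+\sqrt\eps z,0)\le\int_{\R^q}\exp\Big(-\max\big\{\sigma_{\widetilde F_w}(v),\,\langle s^*,v\rangle-L_2\|z\|^2\big\}\Big)dv .
\]
As $s^*\notin\widetilde K_w^\circ$, there is a ball inside $\widetilde K_w$ on which $\langle s^*,\cdot\rangle\ge1+c$. On large dilates of this ball, the second term in the maximum is strictly the larger. So the right side is strictly less than $q!\vol_q(\widetilde K_w)$ for every $z$. Fatou's lemma in \eqref{eq:lap} now contradicts \eqref{eq:all}. Hence $F_w=\widetilde F_w$ on $O$, which proves (i) and (iii).
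\end{proof}

The next example shows that the estimator detects a discontinuity of $\partial f$ which the exact proximal mapping does not see locally.

\begin{example}\label{ex:jump}
Let $n=2$, $\lambda=1$, and consider the convex function
\[
f(w,v)=w^2+\max\{|v|,\,-2v-w_+^2\},\qquad w_+:=\max\{w,0\}.
\]
The maximum is at least $|v|$ and vanishes when $v=0$. So $P(t,s)=(t/3,0)$ on the strip $|s|<1$. At $x=0$, substitute $(w,v)=(\sqrt\delta z,\delta u)$. By dominated convergence, the first coordinate of $m_\delta(0)/\sqrt\delta$ tends to the mean of the density proportional to
\[
e^{-3z^2/2}\int_\R e^{-\max\{|u|,\,-2u-z_+^2\}}\,du .
\]
The integral is nondecreasing and nonconstant in $z$, so this mean is positive. Thus the error is of order $\sqrt\delta$. For $\M=\{v=0\}$, all conditions for nondegeneracy hold except (c): $\partial f(w,0)$ equals $\{2w\}\times[-2,1]$ for $w\le0$ and $\{2w\}\times[-1,1]$ for $w>0$.
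\end{example}

\begin{remark}
The rate in (i) must be assumed on a neighborhood. For $f(y)=|y|^{3/2}$ on $\R$, the error at $0$ vanishes by symmetry, although $0$ is degenerate. Also, (i) cannot be reversed as it stands. For $f(y)=y_+^{5/2}$ the origin is nondegenerate, but $\Theta=(1+\lambda f''\circ P)^{-1/2}$ is not Lipschitz there, so the linear rate fails by (ii) and \eqref{eq:grad}. This is why (iii) uses the integrated rate.
\end{remark}

\subsection{Consequences for Projections onto Convex Sets}
Let $N_C$ denote the normal cone to $C$. The last assertion below is a partial converse to \cite[Theorem~4.3]{MPV}.

\begin{corollary}
Let $C$ be a closed convex set with nonempty interior, and let $\bar p=\proj_C(\bar x)$. Suppose that $\|p_\delta-\proj_C\|=O(\delta)$ uniformly near $\bar x$. Then $\bar x-\bar p\in\ri N_C(\bar p)$. Near $\bar x$, the map $\proj_C$ is a $C^1$ submersion onto a $C^2$ manifold along which $N_C$ is continuous. If $N_C(\bar p)$ is a ray, then $\partial C$ is a $C^2$ hypersurface near $\bar p$.
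\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the indicator of $C$. If $N_C(\bar p)$ is a ray, then $\M$ has dimension $n-1$ and lies in $\partial C$. By invariance of domain, it is open in $\partial C$.
\end{proof}

\section{Linear Rates for Structured Functions}\label{sec:direct}

We now prove the linear rate for the nonsmooth functions met in applications. We begin with Shapiro's decomposable functions \cite{Sha}, with a surjective inner derivative.

\begin{definition}
The function $f$ is \emph{$C^{2,1}$-decomposable} at $\bar p$ if $f=f_0+\sigma_A\circ\Gamma$ near $\bar p$. Here $A\subset\R^q$ is closed and convex with nonempty interior, $f_0$ and $\Gamma$ are $C^{2,1}$, $\Gamma(\bar p)=0$, and $D\Gamma(\bar p)$ maps onto $\R^q$. We define $C^3$-decomposability in the same way.
\end{definition}

Polyhedral functions are decomposable at every point of their domain. So are the indicators of the second-order and semidefinite cones; see \cite[Section~3.4.4]{BS} for such reductions. The two smooth cases of \cite{MPV} correspond to $q=0$ and to $A=[0,\infty)$.

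\begin{theorem}\label{thm:dec}
Let $f$ be $C^{2,1}$-decomposable at $\bar p=P(\bar x)$. Then $\|m_\delta-P\|=O(\delta)$ uniformly near $\bar x$ if and only if $(\bar x-\bar p)/\lambda\in\ri\partial f(\bar p)$. If this holds and $f$ is $C^3$-decomposable, then \eqref{eq:exp} holds uniformly near $\bar x$.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:main}(i). For sufficiency, put $k=n-q$ and choose $C^{2,1}$ coordinates $y=\Xi(w,v)$ with $\Xi(0)=\bar p$ and $\Gamma(\Xi(w,v))=v$. Taylor's formula in $v$ gives
\[
h(y)-\langle x,y\rangle=u_x(w)+\lambda\sigma_A(v)-\langle b_x(w,v),v\rangle,
\]
where $u_x\in C^{2,1}$ and $b_x\in C^{1,1}$ are affine in $x$.

By \eqref{eq:G}, $\nabla u_{\bar x}(0)=0$ and $\nabla^2u_{\bar x}(0)\succ0$. Strict complementarity says that $b_{\bar x}(0)$ is interior to $\lambda A$. So, for $x$ near $\bar x$ and $(w,v)$ in a small ball $W$,
\[
\nabla^2u_x(w)\succeq cI,\qquad\lambda\sigma_A(v)-\langle b_x(w,v),v\rangle\ge c\|v\| .
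\]
By the implicit function theorem, $u_x$ has a critical point $w_x$ that is $C^1$ in $x$. The point $\Xi(w_x,0)$ is a local minimizer of the convex function $G_x$, so it equals $P(x)$.

Insert into $Z_\eps$ a smooth cutoff $\kappa$, supported in $\Xi(W)$ and equal to $1$ near $\bar p$. By \eqref{eq:G}, this changes $Z_\eps$ and $\nabla Z_\eps$ by exponentially small amounts near $\bar x$. With $j:=(\kappa\circ\Xi)\,|\det D\Xi|$ and $\xi:=(w_x+\sqrt\eps z,\eps v)$, the truncated integral is $\eps^{n-k/2}$ times
\begin{multline*}
\iint\exp\Big(-\int_0^1(1-t)\big\langle\nabla^2u_x(w_x+t\sqrt\eps z)z,z\big\rangle\,dt\\
-\lambda\sigma_A(v)+\langle b_x(\xi),v\rangle\Big)\,j(\xi)\,dz\,dv .
\end{multline*}
The integrand and its Lipschitz constant in $x$ are
\[
\lesssim(1+\|z\|^2+\|v\|)\,e^{-c\|z\|^2/2-c\|v\|},
\]
uniformly in $\eps$. The integral converges as $\eps\downarrow0$. The limit is positive because $\dom\sigma_A$, like $\dom f$, has nonempty interior. Hence $\nabla\log Z_\eps$ stays bounded near $\bar x$, and \eqref{eq:grad} gives the rate.

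With $C^3$ data, for each $(z,v)$ the integrand converges in $C^1$ as a function of $x$, and so does the integral. Theorem~\ref{thm:main} identifies the limit as a constant multiple of $\Theta$, and \eqref{eq:exp} follows.
\end{proof}

\begin{example}
Let $f=\|\cdot\|_1$. Strict complementarity means that $|x_i|\ne\lambda$ for all $i$. Then $J=1$ and
\[
\Theta(x)=\frac1{q!}\prod_{|x_i|<\lambda}\frac{2\lambda}{\lambda^2-x_i^2}.
\]
So the $i$-th coordinate of the error is $2\lambda\delta x_i/(\lambda^2-x_i^2)+o(\delta)$ if $|x_i|<\lambda$, and $o(\delta)$ if $|x_i|>\lambda$.
\end{example}

Semialgebraic functions need not be decomposable, but the same expansion holds generically.

\begin{theorem}\label{thm:sa}
Let $f$ be semialgebraic, and put $k(x):=\rank DP(x)$ for a.e.\ $x$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a closed set $\Sigma$, a finite union of $C^1$ manifolds of dimension less than $n$, such that \eqref{eq:exp} holds locally uniformly on $\R^n\setminus\Sigma$.
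\item For every ball $B$, as $\delta\downarrow0$,
\[
\int_B\|m_\delta-P\|\,dx=O\big(\delta\log(1/\delta)\big).
\]
Moreover, $(m_\delta-P)/(\delta\log(1/\delta))\to\frac\lambda2\nabla k$ in distributions. In particular, the order $\delta\log(1/\delta)$ is exact whenever $k$ is not a.e.\ constant on $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:CLR}, $\nu$ is definable. By \eqref{eq:G}, the function $x\mapsto\sqrt{G_x(y)}$ is $(2a)^{-1/2}$-Lipschitz for $y\in\dom h$. Since $\nu(x,t)/t^n$ is nonincreasing in $t$, it follows that
\begin{equation}\label{eq:Lip}
\log\nu(\cdot,t)\ \text{ is Lipschitz with constant }n\sqrt{2/(at)} .
\end{equation}

\noindent\emph{Proof of} (i). Off a closed semialgebraic set of dimension less than $n$, the space splits into finitely many open semialgebraic sets on which $P$ is smooth of constant rank. Let $\Omega$ be one of them, with rank $k$, and put $g(x,t):=t^{k/2-n}\nu(x,t)$. By Lemmas~\ref{lem:size} and~\ref{lem:fibre}, \eqref{eq:layer} and the monotonicity theorem, $g(x,t)$ has a limit $g_0(x)\in(0,\infty)$ as $t\downarrow0$, for each $x\in\Omega$.

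Apply Lemma~\ref{lem:def} to $\arctan g$ and to each $\arctan\partial_{x_i}g$, setting a derivative equal to $0$ where it does not exist. After removing a closed definable set of dimension less than $n$, all these functions converge locally uniformly to continuous limits. Then $\partial_{x_i}g$ converges in distributions, so its pointwise limit cannot be identically $+\infty$ or $-\infty$ on a ball. After removing a further such set, the limits are finite. On what remains, $g_0$ is $C^1$ and $g(\cdot,t)\to g_0$ in $W^{1,\infty}_{\rm loc}$.

On compact subsets of the remaining set, $g$ and $\nabla_xg$ are bounded uniformly in $t>0$. For small $t$ this follows from the convergence, and otherwise from \eqref{eq:nu} and \eqref{eq:Lip}. Therefore
\[
\eps^{k/2-n}Z_\eps=\int_0^\infty g(\cdot,\eps t)\,t^{n-k/2}e^{-t}\,dt
\]
converges in $C^1_{\rm loc}$ to a positive function. So the linear rate holds, and Theorem~\ref{thm:main} identifies the limit as a constant multiple of $\Theta$. Now \eqref{eq:grad} gives \eqref{eq:exp}.

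\noindent\emph{Proof of} (ii). For the upper bound we may replace $B$ by a cube. On any line parallel to an axis, $\log\nu(\cdot,t)$ is piecewise monotone. By uniform finiteness, the number of pieces is bounded independently of the line and of $t$. With \eqref{eq:nu}, this gives
\[
\int_B\|\nabla_x\log\nu(x,t)\|\,dx\lesssim\operatorname*{osc}_B\log\nu(\cdot,t)\lesssim1+|\log t| .
\]
By \eqref{eq:layer} and the inequality $\nu(x,\eps t)\le(1+t^n)\nu(x,\eps)$, for a.e.\ $x$,
\[
\|\nabla\log Z_\eps(x)\|\le e\int_0^\infty(1+t^n)\,\|\nabla_x\log\nu(x,\eps t)\|\,e^{-t}\,dt .
\]
Integrating over $B$ and using \eqref{eq:grad} proves the upper bound.

Finally, $\log Z_\eps/\log(1/\delta)$ is locally bounded as $\delta\downarrow0$, by \eqref{eq:layer} and \eqref{eq:nu}. By the proof of (i), it tends to $k/2-n$ a.e., hence in $L^1_{\rm loc}$. Taking gradients gives the distributional limit. If $\nabla k\ne0$ in the interior of $B$, pairing with a test field gives the matching lower bound.
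\end{proof}

\subsection{Projections onto Semialgebraic Sets}
For projections the logarithm is always present.

\begin{corollary}
Let $C$ be a closed convex semialgebraic set with nonempty interior. Then $\|p_\delta-\proj_C\|=O(\delta)$ locally uniformly off a closed set of dimension less than $n$. For every open ball $B$ that meets $\partial C$,
\[
\int_B\|p_\delta-\proj_C\|\,dx\asymp\delta\log(1/\delta)\qquad\text{as }\delta\downarrow0 .
\]
\end{corollary}

\begin{proof}
The rank of $D\proj_C$ is $n$ in the interior of $C$. Outside $C$ it is less than $n$, because $\proj_C$ is constant on normal rays. Apply Theorem~\ref{thm:sa}.
\end{proof}

\appendix
\section{Auxiliary lemmas}\label{app}

The first two lemmas use, for fixed $x$, the convex function
\[
\Delta(u):=h^*(x+u)-h^*(x)-\langle P(x),u\rangle .
\]
It satisfies $0\le\Delta(u)\le\|u\|^2/(2a)$, its zero set is $F(x)-x$, and $\Delta^*(y)=G_x(P(x)+y)$.

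\begin{lemma}\label{lem:size}
Let $x\in\R^n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $DP(x)$ exists and has rank $k$, then $\liminf_{\eps\downarrow0}\eps^{k/2-n}Z_\eps(x)>0$.
\item Suppose that $x+(N\cap r\B)\subset F(x)$ for a subspace $N$ of dimension $l$. Then $Z_\eps(x)\lesssim r^{-l}\eps^{(n+l)/2}$. If $DP(x)$ exists, then also
\[
\limsup_{\eps\downarrow0}\eps^{-(n+l)/2}Z_\eps(x)\lesssim r^{-l}\sqrt{\det(DP(x)|_{N^\perp})}.
\]
The implied constants depend only on $n$ and $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u_1,\dots,u_k$ be orthonormal eigenvectors of $DP(x)$ with nonzero eigenvalues. By \eqref{eq:G}, the convex set $\{G_x\le\eps\}$ contains $P(x)$ and the points $P(x+\sqrt{a\eps}\,u_i)$. For small $\eps$, these span a simplex of $k$-volume at least $c\eps^{k/2}$. The set also contains a ball of radius $c\eps$, hence half the Minkowski sum of the simplex and the ball. So $\nu(x,\eps)\gtrsim\eps^{k/2}\eps^{n-k}$, and \eqref{eq:layer} applies.

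(b) Let $\Delta_1$ be the restriction of $\Delta$ to $N^\perp$. Restrict the supremum defining $\Delta^*$ first to $N\cap r\B$ and then to $N^\perp$, and average the two bounds:
\[
\Delta^*(y)\ge\tfrac r2\|\Pi_Ny\|+\tfrac12\Delta_1^*(\Pi_{N^\perp}y).
\]
Consequently,
\[
Z_\eps(x)\lesssim(\eps/r)^l\,\eps^{(n-l)/2}\int_{N^\perp}e^{-\Delta_1^*(\sqrt\eps z)/(2\eps)}\,dz .
\]
We have $\Delta_1^*(\sqrt\eps z)/\eps\ge\frac a2\|z\|^2$, which gives the first bound. If $DP(x)$ exists, then
\[
\liminf_{\eps\downarrow0}\Delta_1^*(\sqrt\eps z)/\eps\ge\sup_{u\in N^\perp}\big\{\langle u,z\rangle-\tfrac12\langle DP(x)u,u\rangle\big\}.
\]
Fatou's lemma gives the second bound. This includes the singular case, in which the supremum is $+\infty$ for a.e.\ $z$.
\end{proof}

The next lemma is a nonsmooth form of the classical fact that a convex function with degenerate Hessian has a ruled graph.

\begin{lemma}\label{lem:fibre}
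If $\rank DP\le k$ a.e.\ on an open set $U$, then every $x\in U$ is the center of an $(n-k)$-dimensional disc contained in $F(x)$.
\end{lemma}

\begin{proof}
Let $N$ be the subspace of all $u$ with $x\pm tu\in F(x)$ for small $t>0$. By convexity, $F(x)$ contains a neighborhood of $x$ in $x+N$. Suppose that $\dim N<n-k$, and choose a subspace $T\subset N^\perp$ of dimension $k+1$. Then $0$ is an extreme point of $A:=(F(x)-x)\cap T$.

Let $S$ be a small sphere in $T$ centered at $0$. The compact convex hull of $A\cap S$ does not contain $0$, so there is $b\in T$ with $\langle b,\cdot\rangle>0$ on $A\cap S$. By compactness, for small $\tau>0$ the function $\Delta+\tau\langle b,\cdot\rangle$ is positive on $S$. It vanishes at $0$. Hence, for all small $u'\in T^\perp$ and $b'\in T$, the function
\[
T\ni u\mapsto\Delta(u+u')+\langle\tau b+b',u\rangle
\]
has a critical point in the ball bounded by $S$.

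So, for each small $u'$, the Lipschitz map $u\mapsto\Pi_TP(x+u+u')$ sends this ball onto a set with nonempty interior in $T$. By the area formula, its Jacobian is nonzero on a set of positive measure. By Fubini's theorem, $\rank DP\ge k+1$ on a subset of $U$ of positive measure, a contradiction.
\end{proof}

The following lemma separates the two factors of $\Theta$. Testing against Chebyshev polynomials is a classical way to locate the edge of a support from moments. The rest of the paper needs only that the exponent obtained is larger than $1$.

\begin{lemma}\label{lem:stab}
Fix $k,q\ge1$ and $r,a,M>0$. Call $(K,H)$ admissible if $K\subset\frac1{2r}\B\subset\R^q$ is compact and convex with $0\in K$ and $\vol_q(K)\ge1/M$, and $H$ is an affine map from $\R^q$ to the symmetric $k\times k$ matrices with $H(0)\preceq MI$ and $H\succeq aI$ on $K^\circ$. Put
\[
\Phi_{K,H}(s):=\frac1{\sqrt{\det H(s)}}\int_K\frac{dv}{(1-\langle s,v\rangle)^{q+1}} .
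\]
If two admissible pairs satisfy $|\Phi_{K,H}-\Phi_{K',H'}|\le\eta$ on $r\B$, then
\[
d_H(K,K')\lesssim\log^{-3/2}(e+1/\eta),
\]
with a constant depending only on $k,q,r,a,M$.
\end{lemma}

\begin{proof}
By scaling, assume $r=1/2$, so that $K,K'\subset\B$. Let $d:=d_H(K,K')\le1$. We may assume that $d>0$ and that $\eta$ is small and positive. After exchanging the pairs if necessary, there is a unit vector $u$ with
\[
b:=\sigma_K(u)=\sigma_{K'}(u)+d\ge d .
\]

Let $\beta_1,\dots,\beta_k$ be the eigenvalues of $I-H(0)^{-1/2}H(u)H(0)^{-1/2}$, so that $\det H(\zeta u)=\det H(0)\prod_i(1-\zeta\beta_i)$. For $\zeta\in[-1,1/b]$ we have $\zeta u\in K^\circ$, hence $1-\zeta\beta_i\ge\kappa:=a/M\in(0,1]$. Therefore
\[
-1\le\beta_i\le(1-\kappa)b\le b-\kappa d .
\]
In the same way, the numbers $\beta_i'$ of the second pair lie in $[-1,b-d]$. Thus the interval $\mathcal I:=[-1,b-\kappa d]$, whose length is between $1$ and $2$, contains all $\beta_i$, all $\beta_i'$ and the set $\langle u,K'\rangle$.

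Using principal square roots, define
\begin{align*}
g_1(z)&:=\int_K\frac{dv}{(z-\langle u,v\rangle)^{q+1}},\\
g_2(z)&:=\sqrt{\frac{\det H(0)}{\det H'(0)}}\ \prod_{i=1}^k\Big(\frac{z-\beta_i}{z-\beta_i'}\Big)^{1/2}\int_{K'}\frac{dv}{(z-\langle u,v\rangle)^{q+1}} .
\end{align*}
The function $g_2$ is holomorphic on $\mathbb C\setminus\mathcal I$, and
\[
|g_2(z)|\lesssim\big(1+\operatorname{dist}(z,\mathcal I)^{-1}\big)^{k+q+1}.
\]
For real $z$ with $|z|\ge2$,
\[
|g_1(z)-g_2(z)|=|z|^{-q-1}\sqrt{\det H(u/z)}\;\big|(\Phi_{K,H}-\Phi_{K',H'})(u/z)\big|\lesssim\eta .
\]
The function $\zeta\mapsto(g_1-g_2)(1/\zeta)$ is holomorphic and uniformly bounded on $|\zeta|<3/4$, and it is $\lesssim\eta$ on $[-\frac12,\frac12]$. By the two-constants theorem, there is an absolute $\theta>0$ such that $|g_1-g_2|\lesssim\eta^\theta$ on the circle $|z|=2$.

Let $N:=\lfloor\theta\log(1/\eta)/\log15\rfloor$, which exceeds $q$ for small $\eta$. Let $\ell$ be the increasing affine map of $\mathcal I$ onto $[-1,1]$, and put $p:=T_N\circ\ell$, where $T_N$ is the Chebyshev polynomial of degree $N$. On $|z|=2$ we have $|\ell|\le7$ and $|p|\le15^N\le\eta^{-\theta}$. So
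\[
\Big|\oint_{|z|=2}p\,(g_1-g_2)\,dz\Big|\lesssim1 .
\]
To estimate $\oint p\,g_2\,dz$, move the contour to the ellipse $\ell(z)=\frac12(\xi+1/\xi)$, $|\xi|=1+1/N$. There $|p|\le e$ and $\operatorname{dist}(z,\mathcal I)\gtrsim N^{-2}$. Evaluating $\oint p\,g_1\,dz$ by Cauchy's formula, we obtain
\begin{equation}\label{eq:cheb}
\int_Kp^{(q)}(\langle u,v\rangle)\,dv\lesssim N^{2(k+q+1)} .
\end{equation}

We now bound the left side from below. On $\mathcal I$, Markov's inequality for polynomials gives $|p^{(q)}|\lesssim N^{2q}$. For $t\in(b-\kappa d,b]$, all zeros of $p$ lie in $[t-2,t)$, so $p^{(q)}(t)\ge2^{-q}p(t)>0$. For $t\in[b-\kappa d/2,b]$, we have $\ell(t)\ge1+\kappa d/2$, so $p(t)\ge\frac12e^{cN\sqrt d}$. Finally, the cap $\{v\in K:\langle u,v\rangle\ge b-\kappa d/2\}$ contains a homothetic copy of $K$ with ratio $\kappa d/4$, so its volume is $\gtrsim d^q$. Hence \eqref{eq:cheb} implies
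\[
d^q\,e^{cN\sqrt d}\lesssim N^{2(k+q+1)} .
\]
If $d\ge N^{-3/2}$, this bounds $e^{cN^{1/4}}$ by a fixed power of $N$, which is impossible for large $N$. So $d\le N^{-3/2}$ once $\eta$ is small enough.
\end{proof}

\begin{lemma}\label{lem:def}
Let $\Omega\subset\R^n$ be open and let $g\colon\Omega\times(0,1)\to\R$ be bounded and definable. Then, off a closed definable set of dimension less than $n$, $g(\cdot,t)$ converges locally uniformly to a continuous function as $t\downarrow0$.
\end{lemma}

\begin{proof}
The pointwise limit $g_0$ exists by the monotonicity theorem. It is definable, and so is
\[
\beta(x):=\limsup_{(x',t)\to(x,0)}|g(x',t)-g_0(x')| .
\]
A definable function is continuous off a closed definable set of dimension less than $n$. It therefore suffices to rule out that $\beta>\eta$ on a ball for some $\eta>0$. The definable function
\[
\tau(x):=\sup\{t\in(0,1):|g(x,t')-g_0(x)|\le\eta\text{ for all }t'<t\}
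\]
is positive, and it is continuous at some point of any ball. At such a point $\beta\le\eta$.
\end{proof}

\end{document}
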